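# Locating a Critical Point of the Gromov-Wasserstein Problem on Unweighted Graphs Is CLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the task that local solvers for the Gromov-Wasserstein (GW) problem are designed for. Given two unweighted graphs with uniform measures, computing a critical point is complete for CLS = PPAD ∩ PLS. The hardness is not a matter of precision. For adjacency matrices, it is equally hard to output a coupling that shares any fixed positive fraction of its mass with some critical point. For shortest-path matrices, the same holds for any fraction above one half. Hence, unless CLS is solvable in polynomial time, no algorithm approaches the critical set at a polynomial rate. We also show that locating a local minimizer is NP-hard, and, unconditionally, that the constants in the Luo-Tseng error bound can be exponentially bad. All three results follow from an embedding of quadratic programs into pairs of graphs that creates no spurious critical point.

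## 1 Introduction

The GW distance (Mémoli, 2011) compares two structured objects through a coupling of their points. It is now a standard tool for graph alignment, graph partition and shape matching (Solomon et al., 2016; Xu et al., 2019). Its computation is a nonconvex quadratic program whose global minimization is NP-hard, even on unweighted graphs (Breitung et al., 2026; see also Soh, 2026). Practical solvers therefore aim at a critical point.

Much is known about reaching this goal asymptotically. Li et al. (2022) use the error bound of Luo and Tseng (1992) to control the distance from the fixed points of their single-loop method, BAPG, to the critical set. They also prove local linear convergence of the Bregman proximal gradient method (BPG), assuming that its iterates stay away from the boundary. Later work treats iterate convergence of Bregman methods (Chen and So, 2026; Chen et al., 2026) and proposes further GW solvers (Liang and Yang, 2026; Zhang and Uribe, 2026). However, we know of no polynomial bound on the time needed to get near a critical point. Polynomial bounds exist for making the first-order *residual* small (Lacoste-Julien, 2016), but converting a residual into a distance involves constants that depend on the instance. This leaves open whether a GW algorithm can be both fast and provably convergent.

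We answer this question in the negative, under a standard complexity assumption. The class CLS (Daskalakis and Papadimitriou, 2011) captures the problems solvable by gradient descent and equals PPAD ∩ PLS (Fearnley et al., 2022). It contains the computation of mixed equilibria in congestion games (Babichenko and Rubinstein, 2021), and it is hard under cryptographic assumptions (Hubáček and Yogev, 2017; Jawale et al., 2021). Our main result, Theorem 9, says that computing a critical point of the GW problem on unweighted graphs is CLS-complete. With adjacency matrices, even getting within total variation distance 0.99 of a critical point is CLS-hard. The constant 0.99 can be replaced by any number below the trivial value 1.

The closest earlier result is that of Fearnley et al. (2024), who prove CLS-completeness for KKT points of quadratic programs over a box. Ghosh and Hollender (2024) extend it to the simplex. These results allow an arbitrary Hessian, use coefficients of exponentially different sizes, and ask for exponentially high accuracy. In our setting the Hessian is a Kronecker product, the input consists of two graphs and no numbers, and the accuracy is constant. We start from their theorem and remove each of these three features. We know of no earlier CLS-complete problem whose input contains neither circuits nor numbers.

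## 2 Proposed Reduction

In this section, we state the computational tasks and the known results that we use. We then introduce the intermediate problem through which all our reductions pass.

### 2.1 Problem Setup

Let $X,Y$ be simple graphs on $n$ vertices. With uniform measures, the GW problem is

$$\min_{\pi\in\Pi} f(\pi)=-\mathrm{Tr}(D_X\pi D_Y\pi^T),\qquad \Pi=\{\pi\ge0:\ \pi\mathbf 1=\pi^T\mathbf 1=\mathbf 1/n\}.\tag{1}$$

In the *adjacency model*, $D_X,D_Y$ are the adjacency matrices $A,B$. This is the model used in the alignment experiments of Li et al. (2022). In the *shortest-path model*, the graphs are connected and $D_X,D_Y$ are their distance matrices.

For a differentiable function $g$ on a polytope $P$, put

$$\mathrm{gap}_g(v)=\max_{v'\in P}\langle\nabla g(v),v-v'\rangle .$$

The point $v$ is *critical* if its gap is zero. On a product of polytopes, the gap is the sum of the nonnegative gaps of the blocks. If $g$ is convex in one block, the gap of that block bounds the decrease obtainable by changing that block alone.

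We write $\mathcal X$ for the critical set of (1). The norm $\|\cdot\|_1$ is entrywise, and $\mathrm{TV}(\pi,\pi')=\frac12\|\pi-\pi'\|_1$. For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. If $g$ is quadratic on the unit cube, then $\|\nabla g\|_1\le2\|g\|$, and $\mathrm{gap}_g$ is $4\|g\|$-Lipschitz for the maximum norm.

**Definition 1.** Fix $r\ge0$. Given $X$ and $Y$, the task $\mathrm{Crit}(r)$ is to output a rational matrix $\hat\pi\ge0$ with row sums $1/n$ such that $\mathrm{TV}(\hat\pi,\pi)\le r$ for some $\pi\in\mathcal X$. The task $\mathrm{LocMin}(r)$ is the same with local minimizers in place of critical points.

The column sums of $\hat\pi$ are unconstrained, so the infeasible iterates of BAPG are admissible outputs. The task $\mathrm{Crit}(1)$ is trivial.

**Fact 2** (Fearnley et al., 2024, for (a); 2022, for (b)). *Let all numbers, including $\varepsilon>0$, be rational and given in binary.*

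*(a) Given a quadratic $p$, it is CLS-hard to find $x\in[0,1]^N$ such that $\partial_ip(x)\le\varepsilon$ whenever $x_i>0$, and $\partial_ip(x)\ge-\varepsilon$ whenever $x_i<1$.*

*(b) Given a quadratic $g$ and a nonempty bounded polytope $\{Ex\le b\}$, the following task is in CLS: find a feasible $x$ such that $\|\nabla g(x)+E^T\lambda\|_2\le\varepsilon$ for some $\lambda\ge0$ supported on the constraints active at $x$.*

In (a), we may assume $\|p\|\le1$ and $\varepsilon\le1$. A point with gap at most $\varepsilon^2/8$ then gives a solution, by rounding every coordinate within $\varepsilon/4$ of $0$ or $1$ to that endpoint. Renaming $\varepsilon$, we see that the following task is CLS-hard:

$$\text{given }\|p\|\le1\text{ and }\varepsilon\in(0,1],\text{ find }x\in[0,1]^N\text{ with }\mathrm{gap}_p(x)\le\varepsilon.\tag{2}$$

**Fact 3** (Guruswami and Sudan, 2000). *Fix a prime $R$ and $\delta>0$. There are polynomial-time maps $\mathrm{Enc}:\{0,1\}^k\to\{0,\dots,R-1\}^\ell$, with $\ell=\mathrm{poly}(k)$, that have the following property. Given any word, one can list in polynomial time all messages whose encodings agree with it in at least $(1/R+\delta)\ell$ positions.*

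### 2.2 Matching Programs

**Definition 4.** A *matching program* consists of a finite set $V$, a set $\Gamma\subseteq V\times V$ that contains the graph of a permutation, a set $C\subseteq\Gamma$ of *control pairs*, and a quadratic polynomial $q$ with integer coefficients in the variables $(t_e)_{e\in C}$. It asks to minimize $q$ over the polytope $\mathcal B(\Gamma)$ of doubly stochastic matrices $t$ supported on $\Gamma$. Its *degree* is the largest number of pairs of $\Gamma$ in one row or column.

We only need disjoint unions of one family of examples. For $R,L\ge2$, the *torus* $\mathbb T(R,L)$ has index set $\mathbb Z_L^{R-1}$. Its pairs are $(u,u+\mathbf e_j)$ for $0\le j\le R-1$, where $\mathbf e_0=0$ and the other $\mathbf e_j$ are the unit vectors. Its control pairs are those in

$$C_j=\{(u,u+\mathbf e_j):u_j=0\},\qquad 1\le j\le R-1.$$

A row is *plain* if it contains no control pair. There are $(L-1)^{R-1}$ plain rows.

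For a doubly stochastic $t$ on the torus, the mass entering the layer $\{u_j=i\}$ equals the mass leaving it. Only pairs in direction $j$ cross between these layers, so

$$\sum_u t_{u,u+\mathbf e_j}=L\sum_{e\in C_j}t_e\qquad(1\le j\le R-1).\tag{3}$$

Thus a small fraction of the entries can force the whole matrix to be any one of the $R$ disjoint translations. For $R=3$, these translations are the frozen states of the honeycomb dimer model (Kenyon et al., 2006).

We call $\mathbb T(2,L)$ a *cycle of length $L$*. Its polytope is a copy of $[0,1]$, parametrized by its single control entry. Hence every integer quadratic program over a cube is a matching program. A program made only of cycles is called *cyclic*.

For a control pair $e$, let $\|q\|_e$ be the sum of the absolute coefficients of the monomials that contain $t_e$. In the adjacency model, put $L_e=0$. In the shortest-path model we use only cyclic programs, and $L_e$ is the length of the cycle containing $e$. The *size* of the program is

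$$m=|V|+3\sum_{e\in C}h_e,\qquad h_e=\|q\|_e+31+\lceil3\sqrt{L_e}\rceil.\tag{4}$$

In particular, the size counts the coefficients in unary.

Table 1 compares our results with what was known.

| Goal | Input | Complexity | Source |
|---|---|---|---|
| Gap at most $\varepsilon$ | two graphs | $\mathrm{poly}(n,1/\varepsilon)$ | Lacoste-Julien (2016) |
| Global minimum | two graphs | NP-hard | Breitung et al. (2026) |
| Critical point | quadratic program in binary | CLS-complete | Fearnley et al. (2024) |
| Critical point | two graphs | CLS-complete | **Theorem 9** |
| Constant distance to a critical point | two graphs | CLS-hard | **Theorem 9** |
| Constant distance to a local minimizer | two graphs | NP-hard | **Theorem 11** |

*Table 1: Complexity of several goals. All graphs are unweighted.*

## 3 Theoretical Results

The core of our analysis is Proposition 7, which realizes a matching program as a GW problem. The difficulty is that *every* critical point must be controlled, including saddle points with poor objective values. After proving it, we remove large numbers from quadratic programs and derive the hardness results.

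### 3.1 Embedding Matching Programs into Graphs

Let $H$ be the adjacency matrix of a simple graph, and let $w$ be a positive probability vector on its vertices. Put $I_w=\mathrm{diag}(w)$. For a coupling $\sigma$ of $w$ with itself, let $\mathrm{off}(\sigma)$ be its off-diagonal mass, so that $\|\sigma-I_w\|_1=2\,\mathrm{off}(\sigma)$. We call $(H,w)$ *$\gamma$-rigid* if every such $\sigma$ satisfies

$$\langle H\sigma H,I_w-\sigma\rangle\ge\gamma\,\mathrm{off}(\sigma).$$

Rigidity survives the addition of exponentially many light vertices.

**Lemma 5.** *Let $(H,w)$ be $\gamma$-rigid, with $\min_uw_u\ge\gamma$. Let $H'$ contain $H$ as an induced subgraph, and suppose that the vertices of $H'$ have pairwise distinct neighborhoods in $V(H)$. Let $w'$ be a positive probability vector that equals $(1-\eta)w$ on $V(H)$, where $\eta\le\gamma^2/1000$. Then $(H',w')$ is $(\gamma^2/64)$-rigid.*

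*Proof.* Let $\sigma'$ couple $w'$ with itself, and put $\Phi=\langle H'\sigma'H',I_{w'}-\sigma'\rangle$. The restriction of $\sigma'$ to $V(H)^2$ has mass at least $1-2\eta$ and marginals at most $w$. Complete it to a coupling $\sigma$ of $w$ with itself, and extend $\sigma$ and $I_w$ by zero. Then $\|\sigma-\sigma'\|_1\le4\eta$ and $\|I_w-I_{w'}\|_1=2\eta$. For any matrix $Z$, the entries of $H'ZH'$ are at most $\|Z\|_1$ in absolute value. Therefore

$$\Phi\ge\langle H\sigma H,I_w-\sigma\rangle-8\eta-6\eta\ge\gamma\,\mathrm{off}(\sigma)-14\eta .$$

If $\mathrm{off}(\sigma)\ge\gamma/32$, this is at least $\gamma^2/64$, which suffices because $\mathrm{off}(\sigma')\le1$.

Otherwise $\|\sigma'-I_w\|_1\le\gamma/8$, so $H'\sigma'H'$ is entrywise within $\gamma/8$ of $G=H'I_wH'$. For $u\ne v$, the neighborhoods are distinct, which gives

$$G_{uu}+G_{vv}-2G_{uv}=\sum_{l\in V(H)}w_l(H'_{ul}-H'_{vl})^2\ge\gamma .$$

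It follows that

$$\Phi\ge\frac12\sum_{u,v}\sigma'_{uv}(G_{uu}+G_{vv}-2G_{uv})-\frac\gamma4\,\mathrm{off}(\sigma')\ge\frac\gamma4\,\mathrm{off}(\sigma').\qquad\blacksquare$$

**Lemma 6** (Rigid Scaffold). *Fix a rational $\delta\in(0,1)$. For all large $m$, one can construct in time $\mathrm{poly}(m)$ a graph $H$ with positive integer vertex sizes such that:*

1. *one vertex $W$ has size $m^5$, and the total size $n$ is at most $(1+\delta)m^5$;*
2. *there are $2m^2+m$ vertices, called tags, that have size $3m^2$ and are not adjacent to $W$;*
3. *one vertex has size $1$ and is adjacent to all others;*
4. *with weights proportional to the sizes, $H$ is $m^{-o(1)}$-rigid.*

*Proof.* Start from $\lceil\log_2(8m^2)\rceil$ and apply $k\mapsto\lceil\log_2k\rceil$ until $1$ is reached. Write the resulting numbers as $1=k_0<\dots<k_d$. Then $d\le\log^*m+O(1)$, where $\log^*$ is the iterated logarithm. Put $\gamma_0=\delta$ and $\gamma_i=\gamma_{i-1}^2/(4000k_i)$. We have

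$$\log(1/\gamma_d)\le2^d\log(4000k_d/\delta)=o(\log m).$$

Begin with the single vertex $W$, which is $\gamma_0$-rigid. At stage $i$, add $k_i-k_{i-1}$ vertices, each of size $\lfloor\gamma_{i-1}^2m^5/(1000k_i)\rfloor$. This size is positive for large $m$. The old vertices have distinct neighborhoods, and $k_i\le2^{k_{i-1}}$. So we can attach the new vertices in such a way that all $k_i$ neighborhoods in the old graph are distinct.

The total size stays below $(1+\delta/2)m^5$. By induction and Lemma 5, the graph after stage $i$ is $\gamma_i$-rigid and all its weights are at least $\gamma_i$.

Finally, add the tags and the universal vertex. Since $2^{k_d-1}\ge4m^2$, there are enough unused neighborhoods that omit $W$. The full neighborhood is also unused, because there are no loops. The added weight is at most $10/m$, which is below $\gamma_d^2/1000$ for large $m$. So Lemma 5 applies once more. ∎

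**Proposition 7** (Embedding). *Fix $R\ge2$, a rational $\delta\in(0,1)$, and one of the two models. Consider a matching program of degree at most $R$ and size $m\ge m_0(R,\delta)$, which is cyclic if the model is the shortest-path model. In time $\mathrm{poly}(m)$, one can construct graphs $X,Y$ of diameter at most two on a common set of $n\le(1+\delta)m^5$ vertices, containing $m^4$ disjoint copies of $V$. Moreover, there are a face $F$ of $\Pi$, a polytope $Z$, and an affine bijection*

$$F\to\mathcal B(\Gamma)^{m^4}\times Z,\qquad\pi\mapsto((t^\nu)_\nu,\zeta),$$

*with the following properties.*

*(i) Every critical point of (1) lies in $F$.*

*(ii) On $F$, we have $f(\pi)=2n^{-2}\sum_\nu q(t^\nu)+g(\zeta)$ for some quadratic $g$.*

*(iii) On $F$, each pair $e\in\Gamma\setminus C$ in the $\nu$-th copy of $V$ carries mass $t_e^\nu/n$.*

*In particular, if $\pi$ is a critical point or a local minimizer of (1), then every $t^\nu$ is, respectively, a critical point or a local minimizer of $q$ on $\mathcal B(\Gamma)$.*

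*Proof.* A graph of diameter at most two has distance matrix $2\mathbf 1\mathbf 1^T-(A+2I)$. Hence, up to a constant on $\Pi$,

$$f(\pi)=-\mathrm{Tr}(\tilde A\pi\tilde B\pi^T),\qquad\tilde A=A+cI,\quad\tilde B=B+cI,$$

where $c=0$ in the adjacency model and $c=2$ in the shortest-path model. A coupling $\pi$ is critical if and only if

$$\langle\tilde A\pi\tilde B,\pi'-\pi\rangle\le0\quad\text{for all }\pi'\in\Pi.\tag{5}$$

**Step 1: Writing $q$ with edges.** For each control pair $e=(u,v)$, add new indices $w_1,\dots,w_{3h_e}$. Replace $e$ by the pairs

$$(u,w_1),\ (w_1,w_2),\ \dots,\ (w_{3h_e},v)\quad\text{and}\quad(w_i,w_i)\text{ for all }i .$$

This gives a set $\Gamma'$ of pairs on an index set $U$ with $|U|=m$, still of degree at most $R$. In any $P\in\mathcal B(\Gamma')$, the pairs along the path carry a common value $t_e$, and the loops $(w_i,w_i)$ carry $1-t_e$. This identifies $\mathcal B(\Gamma')$ with $\mathcal B(\Gamma)$.

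Call $w_2,w_5,\dots,w_{3h_e-1}$ the *marks* of $e$, and write $w^+$ for the index that follows a mark $w$. Call $t_e$ and $\bar t_e=1-t_e$ *literals*. We have the identities

$$-t_et_{e'}=t_e\bar t_{e'}+\bar t_et_{e'}+\bar t_e\bar t_{e'}-1,\qquad t_e=t_et_e+t_e\bar t_e,\qquad -t_e=\bar t_et_e+\bar t_e\bar t_e-1.$$

Using them, write

$$-q+c^2\sum_{e\in C}(L_e+3h_e)\,t_e\bar t_e$$

as a constant plus a sum of products of two literals. At most $3\|q\|_e\le h_eh_{e'}$ of these products involve two given distinct pairs $e,e'$. At most $3\|q\|_e+4L_e+12h_e$ involve $e$ alone, and this number is at most $\binom{h_e}2$ by (4). So we can give each product its own unordered pair $\{w,w'\}$ of distinct marks, one from the path of each of its two variables.

We now define graphs $A_U,B_U$ on $U$. For each product, put the edge $\{w,w'\}$ in $A_U$ and an edge $\{v,v'\}$ in $B_U$. Here $v=w^+$ if the literal at $w$ is $t_e$, and $v=w$ if it is $\bar t_e$. The index $v'$ is chosen in the same way. Then $P_{wv}P_{w'v'}$ equals the product. The sets $\{w,w^+\}$ are disjoint, so $\mathrm{Tr}(A_UPB_UP^T)$ is twice the sum of all the products.

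The two ends of an edge of $A_U$ share no column in $\Gamma'$, and the two ends of an edge of $B_U$ share no row. Hence $\mathrm{Tr}(A_UPP^T)=\mathrm{Tr}(B_UP^TP)=0$. When $c=2$ the program is cyclic, so $\mathrm{Tr}(PP^T)=\sum_e(L_e+3h_e)(1-2t_e\bar t_e)$. In both models we obtain

$$\mathrm{Tr}\big((A_U+cI)P(B_U+cI)P^T\big)=\text{const}-2q(t)\quad\text{on }\mathcal B(\Gamma').\tag{6}$$

**Step 2: The graphs.** Take $H$ from Lemma 6. Replace each vertex by an independent set of the prescribed size, called a *class*, and each edge by a complete bipartite graph. Let $A_0$ be the resulting adjacency matrix. Identify the class $W$ with $[m^2]\times[m^2]\times U$, which is a union of $m^4$ copies of $U$. Name the tag classes $T^1_a$, $T^2_b$ and $T^3_v$, for $a,b\in[m^2]$ and $v\in U$.

We obtain $X$ and $Y$ by adding edges to $A_0$:

- In $X$, put $A_U$ on each copy of $U$. Join $(a,b,u)$ to all vertices of $T^1_a$, of $T^2_b$, and of every $T^3_v$ with $(u,v)\in\Gamma'$.
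- In $Y$, put $B_U$ on each copy of $U$. Join $(a,b,v)$ to all vertices of $T^1_a$, $T^2_b$ and $T^3_v$.

Both graphs have a universal vertex. Call a pair in $W\times W$ *allowed* if it lies within one copy of $U$ and belongs to $\Gamma'$. Let $F$ consist of the couplings supported on allowed pairs and on pairs within a single class other than $W$. This face has the stated product form, with $Z$ describing the classes other than $W$, and (iii) holds.

**Step 3: Critical points preserve the classes.** Let $\pi$ be critical, and let $\sigma$ be the coupling that it induces on the classes. Delete all mass between different classes, and complete each diagonal block to obtain $\pi'\in\Pi$. Then $\pi'$ induces $I_w$, and $\|\pi'-\pi\|_1=2\,\mathrm{off}(\sigma)$.

The matrices $\tilde A-A_0$ and $\tilde B-A_0$ are nonnegative and have row sums $O(m^4)$. Since $\pi$ has marginals $1/n$, all entries of

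$$\tilde A\pi\tilde B-A_0\pi A_0=(\tilde A-A_0)\pi\tilde B+A_0\pi(\tilde B-A_0)$$

are $O(m^4/n)=O(1/m)$. By (5) and rigidity,

$$0\ge\langle H\sigma H,I_w-\sigma\rangle-O(1/m)\,\mathrm{off}(\sigma)\ge\big(m^{-o(1)}-O(1/m)\big)\,\mathrm{off}(\sigma).$$

For large $m$, this forces $\mathrm{off}(\sigma)=0$.

**Step 4: Critical points use only allowed pairs.** Since $\pi$ preserves the classes, for $u,v\in W$ we can write

$$n(\tilde A\pi\tilde B)_{uv}=\text{const}+3m^2\chi_{uv}+E_{uv}.\tag{7}$$

Here $\chi_{uv}$ counts the tag classes joined to $u$ in $X$ and to $v$ in $Y$. It equals $3$ on allowed pairs and is at most $2$ on all other pairs. The term $E_{uv}$ is the contribution of $W$ itself. It lies in $[0,2(m+1)]$, because the rows of $\tilde A$ within $W$ sum to at most $m+1$ and the entries of $\tilde B$ are at most $2$.

Let $P$ be the restriction of $n\pi$ to $W\times W$, and let $\beta$ be its mass on pairs that are not allowed. By Birkhoff's theorem, $P$ is a convex combination of permutations. We repair each of these permutations. A copy of $U$ whose rows use only allowed pairs is mapped onto itself, and we leave it unchanged. On every other copy, we substitute a fixed permutation contained in $\Gamma'$. This changes at most $m$ rows for each pair that was not allowed.

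The repaired combination is supported on allowed pairs, and it is obtained from $P$ by moving mass at most $m\beta$. Let $\pi'$ be the corresponding coupling, equal to $\pi$ outside $W\times W$. Then (5) and (7) give

$$0\ge n^2\langle\tilde A\pi\tilde B,\pi'-\pi\rangle\ge\big(3m^2-2m(m+1)\big)\beta .$$

Hence $\beta=0$, which proves (i).

It remains to prove (ii). On $F$, expand the trace over pairs of classes. The terms that involve $W$ and another class have a constant sum, since $\chi=3$ on allowed pairs. The terms that do not involve $W$ depend only on $\zeta$. The term for $(W,W)$ is $n^{-2}$ times the sum of (6) over the copies of $U$. ∎

### 3.2 Removing Large Numbers

The graphs above have size polynomial in the *values* of the coefficients, whereas the coefficients in (2) are given in binary. We close this gap using the exponential decay of the inverse of a tridiagonal matrix.

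**Lemma 8.** *Given a rational quadratic $p$ on $[0,1]^N$ and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time an integer quadratic $q(x,v)$ on $[0,1]^N\times[0,1]^{N'}$ such that:*

1. *$N'$ and $\|q\|-\|p\|$ are at most $\mathrm{poly}(N,\log(1/\varepsilon))$;*
2. *for each $x\in[0,1]^N$, the function $q(x,\cdot)$ is strictly convex and its unconstrained minimizer lies in $(0,1)^{N'}$;*
3. *$\bar q(x)=\min_vq(x,v)$ is a quadratic polynomial with $\|\bar q-p\|\le\varepsilon$.*

*Proof.* We use auxiliary variables in $[-1,1]$. The substitution $v\mapsto2v-1$ moves them to $[0,1]$ and preserves integrality.

For $a,b\in[0,1]$, a length $k\ge1$ and a sign $s$, consider the *path energy*

$$3\sum_{j=1}^kv_j^2-2\sum_{j=0}^kv_jv_{j+1},\qquad v_0=a,\quad v_{k+1}=sb .$$

It is strictly convex in $v_1,\dots,v_k$. Its minimizer satisfies $3v_j=v_{j-1}+v_{j+1}$, so $|v_j|\le2/3$ for $1\le j\le k$.

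Let $d_k$ be the determinant of the $k\times k$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Then $d_0=1$, $d_1=3$ and $d_{k+1}=3d_k-d_{k-1}$, so $2\le d_k/d_{k-1}\le3$. By Cramer's rule, the minimum energy is

$$-\frac{d_{k-1}}{d_k}(a^2+b^2)-\frac{2s}{d_k}\,ab.\tag{8}$$

A *bundle* between $a$ and $b$ consists of two paths of each length $k=1,\dots,K$, all with separate variables. Let $s_k,s'_k$ be their signs. By (8), the minimum energy of the bundle is

$$-\lambda(a^2+b^2)-2\rho\,ab,\qquad\lambda=2\sum_{k=1}^K\frac{d_{k-1}}{d_k},\qquad\rho=\sum_{k=1}^K\frac{s_k+s_k'}{d_k}.$$

The number $\lambda\le K$ does not depend on the signs. In contrast, $\rho$ can be brought within $2^{-K}$ of any target in $[-1,1]$. Indeed, if the remaining error is at most $1/d_{k-1}\le3/d_k$, then some choice of $s_k+s'_k\in\{-2,0,2\}$ makes it at most $1/d_k$.

Write $p=\sum_{0\le i\le j\le N}p_{ij}x_ix_j$ with $x_0=1$. Attach one bundle between $x_i$ and $x_j$ for every $i\le j$. The terms in $\lambda$ add up to $-(N+2)\lambda\sum_ix_i^2$. Write

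$$p_{ij}+(N+2)\lambda\,\mathbf 1_{i=j}=n_{ij}+\phi_{ij},\qquad n_{ij}\in\mathbb Z,\quad\phi_{ij}\in[0,1),$$

and choose the signs of the bundle $(i,j)$ for the target $-\phi_{ij}/2$. Let $q$ be $\sum n_{ij}x_ix_j$ plus all path energies. Every coefficient of $\bar q-p$ is then at most $2^{1-K}$ in absolute value. So $K=\lceil\log_2(2(N+1)^2/\varepsilon)\rceil$ suffices, and both quantities in item 1 are at most $O(N^2K^2)$. ∎

By item 2, whenever the block $v$ has zero gap, it equals the unconstrained minimizer, and so $\nabla_xq(x,v)=\nabla\bar q(x)$.

### 3.3 Complexity of Locating a Critical Point

**Theorem 9** (Main Result). *In both models, $\mathrm{Crit}(0)$ is CLS-complete. Moreover, $\mathrm{Crit}(r)$ is CLS-hard, and hence polynomial-time equivalent to $\mathrm{Crit}(0)$,*

- *for every fixed $r<1$ in the adjacency model;*
- *for every fixed $r<1/2$ in the shortest-path model.*

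*The hardness holds for graphs of diameter two.*

The idea is to make almost all the mass of every critical point spell out error-correcting encodings of solutions of (2). We borrow three devices. Fearnley et al. (2024) simulate circuits by squares with geometrically decreasing weights. Daskalakis et al. (2009) extract bits from several shifted copies of a point. Kumar and Sivakumar (1999) use list decoding to recover a witness from a poor approximation. The distinction between a small residual and a small distance was studied for fixed points by Etessami and Yannakakis (2010).

*Proof.* **Step 1: Membership.** Apply Fact 2(b) to (1), and let $\mathcal I$ be the set of constraints active at the point returned. Consider the linear program that minimizes $\|\nabla f(\pi)+E^T\lambda\|_\infty$ over all $\pi\in\Pi$ that are tight on $\mathcal I$ and all $\lambda\ge0$ supported on $\mathcal I$. Its value is at most $\varepsilon$. This value is also a rational number whose bit length is bounded by a polynomial in $n$ alone. For a suitable $\varepsilon=2^{-\mathrm{poly}(n)}$ it is therefore zero, and the linear program returns an exact critical point.

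We turn to hardness. Choose a prime $R$ and a rational $\delta>0$ with

$$1-r\ge1/R+5\delta,$$

taking $R=2$ in the shortest-path model. Let $(p,\varepsilon)$ be an instance of (2).

**Step 2: A circuit that encodes its input.** Write $[a]=\min\{1,\max\{0,a\}\}$. We use circuits with input $x\in[0,1]^N$ and gates $z_k=[\psi_k]$ for $1\le k\le K$, where $\psi_k$ is a rational affine function of $x,z_1,\dots,z_{k-1}$.

Put $b=\lceil\log_2(16/\varepsilon)\rceil$ and $S=\lceil N/\delta\rceil$. For each *shift* $s\in\{0,\dots,S-1\}$, let

$$\xi_i^s=x_i/2+2^{-b}s/S\in[0,1).$$

Call $s$ *good for $x$* if $(\xi_i^s\bmod2^{-b})\ge2^{-b}/S$ for every $i$. Each $i$ excludes exactly one shift, so at most a fraction $\delta$ of the shifts are not good.

For each $\xi=\xi_i^s$, include the gates

$$\beta_j=\Big[2^bS\Big(\xi-\sum_{l<j}2^{-l}\beta_l-2^{-j}\Big)\Big],\qquad j=1,\dots,b .$$

If $s$ is good, induction on $j$ shows that the inner parenthesis is either negative or at least $2^{-b}/S$. So these gates return exactly the first $b$ binary digits of $\xi$. Let $w^s\in\{0,1\}^{Nb}$ collect the digits for a good shift. They determine a point $\tilde x$ with coordinates $[2\sum_j2^{-j}\beta_j]$, and $\|\tilde x-x\|_\infty\le2^{1-b}$. Therefore

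$$\mathrm{gap}_p(\tilde x)\le\mathrm{gap}_p(x)+\varepsilon/2.\tag{9}$$

The gate $[2-a-a']$ computes NAND on Boolean inputs. So for every shift we can append a circuit for the map $\mathrm{Enc}$ of Fact 3. Call a pair $o=(s,i)$ with $1\le i\le\ell$ a *slot*, and give each slot its own output gates $z_{o,1},\dots,z_{o,R-1}$. If $s$ is good, let $j(o)$ be the $i$-th letter of $\mathrm{Enc}(w^s)$. We wire the outputs so that $z_{o,j}=\mathbf 1_{j=j(o)}$ in that case.

The circuit has polynomial size. Let $\Lambda\ge2$ be an integer of polynomial bit length that bounds every $\|\psi_k\|$.

**Step 3: The matching program.** Let $L$ be a constant, fixed below. Put

$$\alpha=\min\Big\{\frac\varepsilon2,\ \frac{\delta}{3R^2L^{R-1}}\Big\},\qquad\theta=\Big(\frac{\alpha}{3\Lambda^{K+1}}\Big)^2 .$$

Now regard the $z_k$ as free variables in $[0,1]$, introduce further variables $y_{o,j}\in[0,1]$, and define

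$$p_1=p(x)+\sum_{k=1}^K\theta^k(z_k-\psi_k)^2+\theta^{K+1}\sum_{o,j}(y_{o,j}-z_{o,j})^2 .$$

We have $\|p_1\|=O(1)$. Apply Lemma 8 to $p_1$ with accuracy $\theta^{K+2}/2$. This gives an integer quadratic $q_1$ with polynomially many variables and polynomially bounded $\|q_1\|$. Represent each of its variables by a cycle of length two.

For each slot $o$, add $M$ copies of $\mathbb T(R,L)$, with matrices $t^{o,1},\dots,t^{o,M}$. The objective of the matching program is

$$q=q_1+\sum_o\Psi_o,\qquad\Psi_o=\sum_{a=1}^M\sum_{j=1}^{R-1}\sum_{e\in C_j}(t_e^{o,a}-y_{o,j})^2 .$$

This program has degree $R$, and it is cyclic when $R=2$.

Each control pair of an added torus has $\|q\|_e=3$, and it raises the corresponding norm of one variable $y_{o,j}$ by at most $3$. So each added torus contributes at most $L^{R-1}+O(RL^{R-2}\sqrt L)$ to the size (4), while it has $(L-1)^{R-1}$ plain rows. Fix $L=L(R,\delta)$ so that the plain rows make up at least a fraction $1-\delta/2$ of this contribution.

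The rest of the size is polynomial and independent of $M$. Thus a polynomially large $M$ ensures that $m\ge m_0$ and that the added tori have at least $(1-\delta)m$ plain rows. Let $X,Y$ be given by Proposition 7. Over all copies of $V$, these plain rows form at least a fraction $1-2\delta$ of the $n$ rows.

**Step 4: Critical points carry codewords.** Consider any critical point of $q$. Eliminating the auxiliary variables of Lemma 8 leaves a point whose gap for $p_1+\sum_o\Psi_o$ is at most $\theta^{K+2}$.

The terms of $p_1$ with weights $\theta^l$, $l>k$, contribute at most $6\Lambda^2\theta^{k+1}$ in absolute value to the derivative in $z_k$. Hence the function $z_k\mapsto(z_k-\psi_k)^2$ has gap at most $7\Lambda^2\theta$. By convexity,

$$(z_k-[\psi_k])^2\le(z_k-\psi_k)^2-([\psi_k]-\psi_k)^2\le7\Lambda^2\theta .$$

Let $z^*$ be the exact gate values on input $x$. Each gate multiplies earlier errors by at most $\Lambda$, so

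$$\|z-z^*\|_\infty\le3\Lambda^{K+1}\sqrt\theta=\alpha .$$

Similarly, the circuit terms contribute at most $6\Lambda^2\theta$ to the $\ell_1$-norm of the gradient in $x$. Thus $\mathrm{gap}_p(x)\le7\Lambda^2\theta\le\varepsilon/2$. By (9), *the string $w^s$ of any good shift yields a solution of (2).*

Now let $o$ be a slot of a good shift. In the block formed by $y_o$ and the tori of $o$, the objective is, up to a constant, the convex function

$$\theta^{K+1}\sum_j(y_{o,j}-z_{o,j})^2+\Psi_o .$$

Compare with the point where $y_o=z_o^*$ and every torus is the translation by $\mathbf e_{j(o)}$. There the value is at most $\theta^{K+1}(R-1)\alpha^2$. The gap is at most $\theta^{K+2}\le\theta^{K+1}\alpha^2$, so the value at our point is at most $\theta^{K+1}R\alpha^2$. Consequently,

$$|t_e^{o,a}-\mathbf 1_{j=j(o)}|\le(1+2\sqrt R)\alpha\qquad(e\in C_j).$$

By (3), each torus of the slot has mass at most $3R^2L^{R-1}\alpha\le\delta$ outside that translation. In particular,

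$$t^{o,a}_{u,u+\mathbf e_{j(o)}}\ge1-\delta\quad\text{for all }a\text{ and }u.\tag{10}$$

**Step 5: Decoding.** Let $\hat\pi$ solve $\mathrm{Crit}(r)$, and let $\pi\in\mathcal X$ satisfy $\mathrm{TV}(\hat\pi,\pi)\le r$. By Proposition 7, Step 4 applies to every copy $\nu$ of $V$. Each copy has its own point $x$, its own good shifts and its own letters $j(o)$.

For a row $u$, put $\omega_u=n\sum_v\min\{\hat\pi_{uv},\pi_{uv}\}\in[0,1]$. The average of $\omega_u$ over all rows is $1-\mathrm{TV}(\hat\pi,\pi)\ge1/R+5\delta$. The plain rows that belong to good shifts form at least a fraction $1-3\delta$ of all rows. So the average of $\omega_u$ over these rows is at least $1/R+2\delta$. On each of them, (10) and Proposition 7(iii) give

$$\omega_u\le n\hat\pi_{u,u+\mathbf e_{j(o)}}+\delta .$$

Let $a_{\nu,o}(j)$ be the average of $n\hat\pi_{u,u+\mathbf e_j}$ over the plain rows of slot $o$ in copy $\nu$. These numbers are computable from $\hat\pi$, and $\sum_{j=0}^{R-1}a_{\nu,o}(j)\le1$. All slots have equally many plain rows. Hence some copy $\nu$ and some shift $s$ that is good for it satisfy

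$$\frac1\ell\sum_{i=1}^\ell a_{\nu,(s,i)}\big(j(s,i)\big)\ge\frac1R+\delta.\tag{11}$$

For each position $i$, place consecutive half-open intervals of lengths $a_{\nu,(s,i)}(0),\dots,a_{\nu,(s,i)}(R-1)$ in $[0,1)$. A number $\vartheta\in[0,1)$ defines a word whose $i$-th letter is the index of the interval containing $\vartheta$, or $0$ if there is none. At most $R\ell+1$ different words arise. Averaging over $\vartheta$ and using (11), one of them agrees with $\mathrm{Enc}(w^s)$ in at least $(1/R+\delta)\ell$ positions.

We list-decode all these words, for all $\nu$ and $s$. For every message found, we form $\tilde x$ and test whether $\mathrm{gap}_p(\tilde x)\le\varepsilon$. This takes polynomial time, and by Step 4 at least one test succeeds. ∎

**Remark 10.** The hardness depends on fractional couplings. Over permutation couplings, any local search stops after polynomially many improvements, because $n^2f$ is an integer of polynomial size. For the same reason, $\mathrm{Crit}(0)$ is easy when $f$ is concave on $\Pi$, as for the shortest-path matrices of two trees. In that case, repeated minimization of the linearized objective can be carried out on permutation couplings alone.

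### 3.4 Complexity of Locating a Local Minimizer

Asking for a local minimizer makes the task NP-hard. The argument on the cube below is adapted from Ahmadi and Zhang (2022), and Proposition 7 transfers it to graphs.

**Theorem 11.** *In both models, $\mathrm{LocMin}(r)$ is NP-hard for every fixed $r<1/2$.*

*Proof.* Let $G$ be a graph on $N$ vertices with adjacency matrix $A_G$, and let $k\ge2$. On $[0,1]^{N+1}$, consider

$$q(x,z)=x^TQx+(\mathbf 1^Tx-z)^2,\qquad Q=(2k-1)(A_G+I)-2\,\mathbf 1\mathbf 1^T .$$

Suppose first that $G$ has no independent set of size $k$. The theorem of Motzkin and Straus (1965) then gives $x^T(A_G+I)x\ge(\mathbf 1^Tx)^2/(k-1)$ for all $x\ge0$. So $q$ is positive away from the origin. Since $q$ is homogeneous, the origin is its only local minimizer, and there $z=0$.

Suppose next that such a set exists. We claim that every local minimizer has $z=1$. The form $Q$ is negative on the indicator vector of the set, so the origin is not a local minimizer. Let $(x,z)$ be a local minimizer with $z<1$. Then $z=\mathbf 1^Tx$, and $x\ne0$ is a local minimizer of $x^TQx$ on the nonnegative orthant.

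On the support $S$ of $x$, we therefore have $Q_{SS}x_S=0$ and $Q_{SS}\succeq0$. For an edge $ij$ inside $S$, the form vanishes at $\mathbf e_i-\mathbf e_j$, so columns $i$ and $j$ of $Q_{SS}$ are equal. Thus $S$ induces a disjoint union of cliques. By $Q_{SS}x_S=0$, each clique carries the fraction $2/(2k-1)$ of the mass of $x$. This is impossible because $2k-1$ is odd, and the claim follows.

Fix a rational $\delta>0$ with $r+2\delta<1/2$. Represent each $x_i$ by a cycle of length two. Represent $z$ by a cycle so long that it has at least $(1-\delta)m$ plain rows and $m\ge m_0$. By (4), polynomial length suffices. Apply Proposition 7, and consider the pairs $(u,u+1)$ in the plain rows of all copies of the long cycle.

Every local minimizer of (1) gives these pairs mass $0$ in the first case, and mass at least $1-2\delta$ in the second. So a solution of $\mathrm{LocMin}(r)$ gives them mass above $1/2$ if and only if $G$ has an independent set of size $k$. ∎

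## 4 Consequences for Existing Algorithms

Suppose that an algorithm produces its $k$-th iterate, a nonnegative matrix with row sums $1/n$, in time $\mathrm{poly}(n,k)$. Suppose also that it guarantees $\mathrm{TV}(\pi^k,\mathcal X)\le\mathrm{poly}(n)\,k^{-a}$ for some fixed $a>0$. By Theorem 9, every problem in CLS could then be solved in polynomial time. This applies whatever the initialization, step size or penalty schedule. For descent methods and error bounds, we can also give a statement that needs no complexity assumption.

**Theorem 12.** *For every $r<1$ there is $a>0$ with the following property. In both models, for infinitely many $n$, there are graphs on $n$ vertices and a strictly positive coupling $\pi^0$ such that*

$$f(\pi^0)-\min_\Pi f<2^{-n^a}\qquad\text{and}\qquad\mathrm{TV}(\pi^0,\mathcal X)>r .$$

*Proof.* Apply Lemma 8 to the univariate polynomial $p(x)=2^{-k}x$, with accuracy $2^{-k-2}$. Then $0<\bar q'<2^{1-k}$ on $[0,1]$. So every critical point of $q$ has $x=0$, while $\bar q(1)-\bar q(0)<2^{1-k}$.

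Fix a rational $\delta>0$ with $1-2\delta>r$. Represent $x$ by a long cycle as in the proof of Theorem 11, and the other variables by cycles of length two. Proposition 7 gives graphs with $k\le n\le\mathrm{poly}(k)$.

Take a global minimizer of (1), which lies in $F$. In every copy of $V$, replace its point by the minimizer of $q$ subject to $x=1$. This raises $f$ by at most $2m^4n^{-2}2^{1-k}<2^{-k}$. The new coupling is at total variation distance at least $1-2\delta$ from every critical point. Mixing it with a sufficiently small multiple of the uniform coupling makes it strictly positive. ∎

We record two consequences, taking $r=0.9$. Put $\Theta=\|D_X\|_2\|D_Y\|_2\in[1,4n^2]$, and note that $\|\pi-\pi'\|_F\ge2\,\mathrm{TV}(\pi,\pi')/n$.

**The error bound.** The Luo-Tseng condition used by Li et al. (2022) provides constants $\tau,\epsilon>0$ such that

$$\mathrm{dist}_F(\pi,\mathcal X)\le\tau\|d(\pi)\|_F\quad\text{whenever }\|d(\pi)\|_F\le\epsilon,$$

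where $d(\pi)=\mathrm{proj}_\Pi(\pi+D_X\pi D_Y)-\pi$. For $\pi\in\Pi$, the projection inequality gives $\langle\nabla f(\pi),d\rangle\le-2\|d\|_F^2$, and hence $f(\pi+d/\Theta)\le f(\pi)-\|d\|_F^2/\Theta$. Therefore $\|d(\pi^0)\|_F\le2n\,2^{-n^a/2}$, although $\mathrm{dist}_F(\pi^0,\mathcal X)\ge1/n$. Any valid constants must satisfy

$$\max\{\tau,1/\epsilon\}\ge2^{n^a/2}/(2n^2).$$

**Descent methods.** Consider feasible iterates that start at $\pi^0$ and satisfy

$$f(\pi^{k+1})\le f(\pi^k)-\kappa\|\pi^{k+1}-\pi^k\|_F^2 .$$

This holds with $\kappa=1$ for projected gradient descent, and by Pinsker's inequality for BPG, whenever the step sizes are at most $1/(4\Theta)$. The Cauchy-Schwarz inequality gives $\|\pi^k-\pi^0\|_F^2\le k\,2^{-n^a}/\kappa$. Hence at least $\kappa2^{n^a}/n^2$ iterations are needed to reach $\mathrm{TV}(\pi^k,\mathcal X)\le0.4$.

Neither statement contradicts the asymptotic results of Li et al. (2022). They show how large the instance-dependent constants in such results can be.

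## 5 Closing Remark

We have shown that computing a critical point of the GW problem on unweighted graphs is CLS-complete, and that for adjacency matrices no nontrivial constant accuracy is easier. A small residual can be reached in polynomial time, but in the worst case it says almost nothing about the distance to the critical set.

Our instances are highly structured, so the results do not conflict with the good behavior of GW solvers in experiments. They show that a polynomial convergence theory needs assumptions on the graphs, unless CLS is tractable. Three questions remain open: whether the shortest-path model is hard for $1/2\le r<1$, whether the hardness persists for graphs of bounded degree, and whether the unconditional iteration bound also holds when BPG starts from the uniform coupling.
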